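\documentclass[final]{siamltex}

\usepackage[left=3.3cm,top=2cm,right=3.2cm]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\tp}{\operatorname{top}}

\title{Sparse Fourier transform analysis in logarithmic space, and the optimal tradeoff between time and space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized algorithm studied by Zou, Gilbert, Strauss and Daubechies computes a $B$-term Fourier representation of an arbitrary signal of length $N$ whose squared error is within a factor $1+\epsilon$ of the best possible. Its time and its space are polynomial in $B$, $1/\epsilon$ and $L=\log(NM/(\epsilon\delta))$, where $\delta$ is the failure probability and $M$ fixes the range and precision of the data. We reduce the working space to $O(L)$ bits, whatever the value of $B$. More generally, with $W$ bits of working space the representation can be written to an output stream in time $B\epsilon^{-2}\lceil B/W\rceil\,poly(L)$. We prove that this is optimal, up to the factor $poly(L)$, simultaneously in $B$, $\epsilon$ and $W$, when $B/\epsilon^2$ is at most of order $N/\log N$. The lower bound is unconditional and allows adaptive sampling. Both results hold for every length $N$, for grids of any fixed dimension, and for grids of prime side in every dimension.
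\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{SPARSE FOURIER ANALYSIS IN LOGARITHMIC SPACE}{SPARSE FOURIER ANALYSIS IN LOGARITHMIC SPACE}

\section{Introduction}

A complex signal $S$ on the grid $\Z_N^d$, which has $n=N^d$ points, has the expansion $S=\sum_\omega \hat S(\omega)\phi_\omega$ in the orthonormal modes $\phi_\omega(t)=n^{-1/2}e^{2\pi \mathrm{i}\,\omega\cdot t/N}$. The basic case is $d=1$. Keeping the $B$ coefficients of largest modulus gives the best $B$-term representation $R^B_{opt}(S)$. We write
\[
E=\|S-R^B_{opt}(S)\|^2
\]
for its squared error. Sparse Fourier analysis asks for a $B$-term representation $R$ with $\|S-R\|^2\le(1+\epsilon)E$, at a cost far below $n$.

Gilbert, Guha, Indyk, Muthukrishnan and Strauss \cite{GGIMS} showed that this is possible. Zou, Gilbert, Strauss and Daubechies \cite{ZGSD} made the algorithm practical and extended it to several dimensions. The main theorem of \cite{ZGSD} (Theorem 3.1 there) bounds two resources, time and space, by a polynomial in $B$, $\log N$, $1/\epsilon$ and $\log(1/\delta)$. The cost also depends on $\log M$, where $M$ is a given bound on $\|S\|$.

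Later work has concentrated on time and samples. Gilbert, Muthukrishnan and Strauss \cite{GMS} made the time linear in $B$. Hassanieh, Indyk, Katabi and Price \cite{HIKPb} reached $O(B\log N\log(N/B))$ for constant $\epsilon$, and Kapralov \cite{Kap} obtained $O(B\log N)$ samples in sublinear time. Grids of unbounded dimension are treated in \cite{NSW,BKM} and, for arbitrary signals in sublinear time, by Cheraghchi and Lyu \cite{CL}. All these algorithms hold at least $B$ numbers in memory. The recursive search of Kushilevitz and Mansour \cite{KM} can be run depth first in little memory. However, it measures coefficients against $\|S\|$, so reaching the error $(1+\epsilon)E$ with it costs a power of $\|S\|^2/E$.

Two kinds of lower bound are relevant. Price and Woodruff \cite{PW} showed that order $B/\epsilon^2$ nonadaptive linear measurements are needed when the output has only $B$ terms. For the full transform computed exactly, quadratic lower bounds on the product of time and space are due to Tompa \cite{Tompa}, Yesha \cite{Yesha} and Abrahamson \cite{Abr}. We know of no earlier tradeoff for the approximate sparse problem.

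The main result of this paper determines that tradeoff. With $W$ bits of working space, the time needed is
\[
\frac{B}{\epsilon^2}\left\lceil\frac BW\right\rceil
\]
up to logarithmic factors. The algorithm works down to $W=O(\log(nM/(\epsilon\delta)))$, a constant number of machine words. The space bound of \cite{ZGSD} therefore drops exponentially in both $B$ and $1/\epsilon$, while the output still has at most $B$ terms and the signal is still arbitrary.

\textbf{A Motivating Example.} Let $d=1$ and $B=N^{1/3}$, with $\epsilon$ fixed. Suppose that half of the $B$ modes are $N^{10}$ times stronger than the others, and that the weak half has about the energy of the noise. A greedy pursuit sees the weak modes only after subtracting the strong ones, so it stores about $N^{1/3}$ coefficients to high precision. The algorithm below subtracts nothing. It prints a near-optimal representation using $O(\log N)$ bits, in the sublinear time $N^{2/3}\,poly(\log N)$. No algorithm with this memory achieves a smaller exponent on all signals.

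\textbf{Notation and Terminology.} Norms are Euclidean unless marked, and the energy of a set of frequencies is the sum of $|\hat S(\omega)|^2$ over the set. We put $e(x)=e^{2\pi\mathrm{i}x}$ and let $|x|_{\mathbb T}$ be the distance from $x$ to $\Z$. The symbol $\log$ has base 2. Throughout, $1\le B<n$, $0<\epsilon\le1$, $0<\delta<1$, $M\ge1$, and
\[
L=\left\lceil\log\frac{4nM}{\epsilon\delta}\right\rceil,\qquad E_*=E+M^{-2}.
\]
The notation $\Ot$ hides a factor polynomial in $L$. The algorithm is not given $E$.

\textbf{Organization.} Section \ref{sec:results} fixes the model and states the results. Section \ref{sec:alg} describes and analyzes the algorithm, and ends with its extension to unbounded dimension. Section \ref{sec:lower} proves the lower bound.

\section{Model of Computation and Main Results}\label{sec:results}

We use the usual conventions for time--space tradeoffs \cite{BC}. The signal is read-only, and a position may be sampled more than once. The output is a write-only list of at most $B$ pairs $(\omega,\hat R(\omega))$ with distinct frequencies. Space counts every bit of working memory, including stored random bits. Time counts samples and bit operations on a random access machine. Our algorithm reads each sample to $O(L)$ bits.

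Coefficients with finitely many bits cannot give zero error when $E=0$, so a precision floor is needed. We assume $\|S\|\le M$, and call $R$ \emph{near-optimal} if
\begin{equation}\label{eq:goal}
\|S-R\|^2\le E+\epsilon\max(E,M^{-2}).
\end{equation}
This is the guarantee $\|S-R\|^2\le(1+\epsilon)E$ of \cite{ZGSD} whenever $E\ge M^{-2}$. The floor can be lowered by increasing $M$, which enters the cost only through $\log M$.

\begin{theorem}\label{thm:upper}
Let $d$ be fixed and $N$ arbitrary, or let $N$ be prime and $d$ arbitrary. There is a constant $C_0$ such that, for every $W\ge C_0L$, a randomized algorithm with $W$ bits of space and running time
\[
\Ot\left(\frac{B}{\epsilon^2}\left\lceil\frac BW\right\rceil\right)
\]
prints a near-optimal representation with at most $B$ terms, with probability at least $1-\delta$, for each signal $S$ with $\|S\|\le M$. It uses $O(L)$ random bits and samples $\Ot(B/\epsilon^2)$ distinct positions. The constants and the powers of $L$ depend only on $d$ in the first case and are absolute in the second.
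\end{theorem}

The lower bound holds in a more generous model, in which only samples are charged. Between samples the algorithm is in one of $2^W$ states, starting from a fixed one. At each step it chooses a position, receives the exact value of $S$ there, prints any number of pairs, and changes state. These actions may be arbitrary measurable functions of the state, the step number, an unlimited random string, and the value once it is received.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,B_0>0$ with the following property. Let $N$ and $d$ be arbitrary, $B\ge B_0$, $M\ge50$, $W\ge1$ and $n\ge2B\epsilon^{-2}\ln n$. Suppose that an algorithm with $W$ bits of space takes at most $T$ samples, counted with repetition, and that for each $S$ with $\|S\|\le M$ it prints a near-optimal representation with at most $B$ terms with probability at least $2/3$. Then
\[
T\ge c\,\frac{B}{\epsilon^2}\cdot\frac{\lceil B/W\rceil}{\log(2\lceil B/W\rceil)} .
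\]
\end{theorem}

Up to its logarithm, the condition on $n$ says only that $B/\epsilon^2$ samples are fewer than the whole signal. Table \ref{tab:compare} compares the bounds. By Theorem \ref{thm:lower}, for fixed $\epsilon$ every algorithm with time nearly linear in $B$ also needs space nearly linear in $B$. If one prefers to charge for storing the output, Theorem \ref{thm:upper} gives time $\Ot(B/\epsilon^2)$ in total space $\Ot(B)$, with no power of $1/\epsilon$.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Algorithm & Time & Space & Remarks\\ \hline\hline
\cite{GGIMS,ZGSD} & $poly(B,1/\epsilon,L)$ & $poly(B,1/\epsilon,L)$ & \\ \hline
\cite{GMS} & $B\,poly(1/\epsilon,L)$ & at least $B$ & \\ \hline
\cite{HIKPb} & $\Ot(B/\epsilon)$ & at least $B$ & may use more than $B$ terms\\ \hline
\cite[Theorem 1]{CL} & $\Ot(B^{7/2}/\epsilon^7)$ & at least $B$ & $N=2^a$, any $d$, estimate of $E$ given\\ \hline
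Theorem \ref{thm:upper} & $\Ot(B^2/\epsilon^2)$ & $O(L)$ bits & \\ \hline
Theorem \ref{thm:upper} & $\Ot(B^2/(\epsilon^2W))$ & $W$ bits & $C_0L\le W\le B$\\ \hline
\end{tabular}
\end{center}
\caption{Time and working space for near-optimal representations of arbitrary signals.}\label{tab:compare}
\end{table}

\section{Theoretical Analysis and Techniques of the Algorithm}\label{sec:alg}

The familiar stages of isolation, group testing and coefficient estimation come from \cite{GGIMS,ZGSD,GMS}. The idea of using a filter sharp enough that strong modes need not be subtracted comes from \cite{HIKPa}.

Small memory raises three further problems. Filter outputs must be computed in batches much smaller than the filter. A frequency that is found several times must be reported once, although there is no record of what has been reported. Finally, $B$ frequencies must be chosen from about $B/\epsilon$ candidates. Estimating every candidate to the accuracy that this choice requires in the worst case would lose a factor $1/\epsilon$. We show that the more candidates compete for the last places, the less accuracy is needed.

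Until Section \ref{sec:high} the dimension $d$ is fixed and $N$ is arbitrary.

\subsection{Set-up}

The algorithm has a \emph{batch size} $s$, with $1\le s\le B$. A \emph{trial of order $K$} is a randomly chosen filter that separates two given frequencies except with probability about $1/K$. A \emph{family} consists of $O(L)$ trials. Both are defined in Section \ref{sec:iso}.

\begin{algorithm}\label{alg:total}{\sc Total Scheme}\\
Input: the signal $S$, the parameters $B,\epsilon,\delta,M$, and the batch size $s$.
\begin{enumerate}
\item Put $K_1=\lceil10^6LB/\epsilon\rceil$ and draw two families of order $K_1$. The first defines a set $C$ of candidate frequencies by group testing. The second defines an estimate $y_1(\omega)$ of every coefficient.
\item If $|C|\le B$, print $(\omega,y_1(\omega))$ for all $\omega\in C$ and stop.
\item Find the $B$-th largest value $\tau$ of $|y_1|$ on $C$, and the size $m$ of
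\[
C_1=\{\omega\in C:\ |y_1(\omega)|\ge\tau/2\}.
\]
\item Put $K_2=K_1+\lceil10^7B^2/(\epsilon^2m)\rceil$ and draw a new family of order $K_2$. It defines estimates $y_2(\omega)$.
\item Let $\Omega$ consist of the $B$ elements of $C_1$ with the largest $|y_2|$, with ties broken by the order of the frequencies. Print $(\omega,y_2(\omega))$ for all $\omega\in\Omega$.
\end{enumerate}
\end{algorithm}

The sets $C$, $C_1$, $\Omega$ and the estimates are never stored. They are regenerated from the random bits, $s$ entries at a time, whenever they are needed. Both orders satisfy $25B\le K\le2^{O(L)}$, and we assume this of $K$ from now on.

\subsection{Isolation}\label{sec:iso}

We say that a random element of a finite set $U$ is \emph{nearly uniform} if each value has probability between $1/(2|U|)$ and $2/|U|$. Reducing a random integer of $\lceil\log|U|\rceil+1$ bits modulo $|U|$ gives such an element.

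Given $K$, put
\[
p=\lceil\log(KM^2)\rceil,\qquad \ell=\lceil6L(400K)^{1/d}\rceil .
\]
Let $g_0$ be the $p$-fold convolution of the box-car filter with value $1/\ell$ on $\{0,\dots,\ell-1\}$. It is a probability distribution on the integers of $[0,p\ell)$, and
\begin{equation}\label{eq:decay}
\Big|\sum_jg_0(j)e(jx)\Big|=\left|\frac{\sin\pi\ell x}{\ell\sin\pi x}\right|^p\le2^{-p}
\qquad\text{if }|x|_{\mathbb T}\ge1/\ell .
\end{equation}
On the integer box $J=[0,p\ell)^d$ let $g(j)=\prod_ag_0(j_a)$. Its frequency response is $F(\theta)=\sum_jg(j)e(j\cdot\theta)$, so that $F(0)=1$ and $|F|\le1$. Let $\Theta$ be the grid of spacing $1/(8dp\ell)$ in $(\mathbb R/\Z)^d$. Both $J$ and $\Theta$ have $\Ot(K)$ points.

\begin{algorithm}\label{alg:trial}{\sc Draw a Trial}\\
Input: the order $K$.
\begin{enumerate}
\item Generate $200L^d$ pairwise independent, nearly uniform $d\times d$ matrices over $\Z_N$. Let $A$ be the first invertible one, or the identity if there is none.
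\item Independently, draw a nearly uniform $t\in\Z_N^d$. Return $(A,t)$.
\end{enumerate}
\end{algorithm}

Pairwise independent bit strings are obtained by applying a random affine map over $\Z_2$, with Toeplitz linear part, to the binary digits of a counter. A trial is therefore determined by a \emph{seed} of $O(L)$ bits. It is computed from the seed in time $poly(L)$ and space $O(L)$.

Let $h(\omega)$ be the point of $\Theta$ nearest to $A\omega/N$, with a fixed rule for ties. We say that $\omega'$ \emph{collides} with $\omega$ if every coordinate $x$ of $A(\omega'-\omega)/N$ has $|x|_{\mathbb T}<2/\ell$.

\begin{lemma}\label{lem:filter}
A trial of order $K$ has the following properties.
\begin{enumerate}
\item For all $\omega$, $|F(A\omega/N-h(\omega))|\ge1/2$.
\item If $\omega'$ does not collide with $\omega$, then $|F(A\omega'/N-\theta)|\le2^{-p}$, both for $\theta=A\omega/N$ and for $\theta=h(\omega)$.
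\item There is an event $\mathcal G$, independent of $t$ and of probability at least $0.99$, such that for all $\omega'\ne\omega$,
\[
Prob(\mathcal G\text{ holds and }\omega'\text{ collides with }\omega)\le1/K.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Each coordinate of $A\omega/N-h(\omega)$ is within $1/(16dp\ell)$ of an integer. Hence $F$ differs there from $1$ by at most $2\pi dp\ell/(16dp\ell)<1/2$. In the second statement, some coordinate of $A\omega'/N-\theta$ is at distance at least $1/\ell$ from $\Z$, and (\ref{eq:decay}) applies.

Let $\mathcal G$ be the event that one of the matrices is invertible. If $N$ has $k\le\log N$ distinct prime divisors, a uniform matrix is invertible with probability
\[
\prod_{\text{primes }v\mid N}\ \prod_{a=1}^d(1-v^{-a})\ \ge\ \prod_{v=2}^{k+1}(1-1/v)^d=(k+1)^{-d}\ \ge\ L^{-d}.
\]
The number of invertible matrices in our list thus has mean at least $100$, and its variance is at most its mean. Chebyshev's inequality gives $Prob(\mathcal G)\ge0.99$.

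Let $\Delta=\omega'-\omega$ have order $q$ in $\Z_N^d$. For a uniform matrix $A'$, the coordinates of $A'\Delta/N$ are independent and uniform on the multiples of $1/q$ modulo $1$. At most $4q/\ell+1$ of these multiples satisfy $|x|_{\mathbb T}<2/\ell$. A nonzero one does so only if $2q/\ell>1$, and then their number is at most $6q/\ell$. So $A'$ produces a collision with $A'\Delta\ne0$ with probability at most $(6/\ell)^d$. On $\mathcal G$ we have $A\Delta\ne0$. A union bound over the list gives $2\cdot200L^d(6/\ell)^d\le1/K$.
\qquad\end{proof}

The filtered signal is
\begin{equation}\label{eq:Z}
Z(\theta,t)=\sqrt n\sum_{j\in J}g(j)e(-j\cdot\theta)S(t+A^Tj)
=\sum_{\omega}\hat S(\omega)\,e(\omega\cdot t/N)\,F(A\omega/N-\theta).
\end{equation}
The next subsection computes an approximation $\tilde Z$ with $|\tilde Z-Z|\le2^{-p}$.

\begin{lemma}\label{lem:iso}
Fix $\omega$, and let $\theta$ be $A\omega/N$ or $h(\omega)$. With probability at least $0.9$ over $A$, every $u\in\Z_N^d$ satisfies
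\[
\Ex_t\left|\tilde Z(\theta,t+u)-\hat S(\omega)\,e(\omega\cdot(t+u)/N)\,F(A\omega/N-\theta)\right|^2\le\frac{100E_*}{K}.
\]
\end{lemma}
\begin{proof}
Let $H$ be the set of the $B$ frequencies with the largest coefficients. The probability that $\mathcal G$ holds and some element of $H\setminus\{\omega\}$ collides with $\omega$ is at most $B/K\le0.04$. By Markov's inequality, the probability that $\mathcal G$ holds and the colliding frequencies outside $H\cup\{\omega\}$ have energy above $25E/K$ is also at most $0.04$. So with probability at least $0.9$,
\[
V:=\sum_{\omega'\ne\omega}|\hat S(\omega')|^2|F(A\omega'/N-\theta)|^2\le25E/K+4^{-p}M^2 .
\]
By Parseval's identity, the sum of the terms $\omega'\ne\omega$ in (\ref{eq:Z}) has mean square $V$ at a uniform point. Its mean square at $t+u$ is therefore at most $2V$. The expectation in the lemma is then at most $4V+2\cdot4^{-p}$. This is at most $100E_*/K$, since $4^p\ge KM^4$.
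\qquad\end{proof}

Storing $L$ independent seeds would take order $L^2$ bits. We avoid this with a standard tool: a random walk on the expander of Gabber and Galil \cite{GG}, analyzed by Gillman's Chernoff bound \cite{Gil}.

\begin{lemma}\label{lem:walk}{\em \cite{GG,Gil}}
For seeds of length $O(L)$, there is a generator that maps $O(L)$ random bits to $\nu=O(L)$ seeds, each computable in time $poly(L)$ and space $O(L)$, with the following property. If a fixed set contains a fraction at least $0.8$ of all seeds, then with probability at least $1-2^{-L}$ more than half of the $\nu$ seeds lie in it.
\end{lemma}

A \emph{family of order $K$} consists of the $\nu$ trials given by these seeds.

\subsection{Sample from a Filtered Signal}

We cut the filter into pieces that fit in memory. To each piece we apply the Taylor series method for nonequispaced transforms \cite{AD}.

\begin{lemma}\label{lem:batch}
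Suppose we are given $A$, a position $t$, and at most $s$ points $\theta$, each in $\Theta$ or of the form $A\omega/N$. Then $O(L)$-bit numbers $\tilde Z(\theta,t)$ within $2^{-p}$ of $Z(\theta,t)$ can be computed in time $\Ot(K)$ and space $\Ot(s)$. For $s=1$, space $O(L)$ suffices. For a fixed batch size $s$, the number returned for $\theta$ does not depend on the other points in the batch.
\end{lemma}
\begin{proof}
Form a box $P=\prod_a[0,b_a)$ as follows. Take whole sides of $J$, in order, while their product is at most $s$. Take as much of the next side as keeps $|P|\le s$, and let the remaining sides be $1$. Then $|P|\ge\frac12\min(s,|J|)$, and $J$ is covered by at most $2|J|/|P|=\Ot(K/s)$ disjoint translates of $P$. Extend $g$ by zero outside $J$.

The translate $j^0+P$ contributes $e(-j^0\cdot\theta)\sum_{j\in P}c_je(-j\cdot\theta)$ to (\ref{eq:Z}), where the $c_j$ do not depend on $\theta$. Write $\theta_a=(u_a+z_a)/b_a$ with $u_a\in\Z$ and $|z_a|\le1/2$. Then
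\[
e(-j_a\theta_a)=e(-j_au_a/b_a)\sum_{k\ge0}\frac{(-2\pi\mathrm{i}z_a)^k}{k!}\,(j_a/b_a)^k .
\]
The $k$-th term has modulus at most $\pi^k/k!$, and the $|c_j|$ of all translates sum to at most $\sqrt nM$. So $O(L)$ terms in each coordinate give total error at most $2^{-p-1}$.

For each retained multi-index $(k_a)$, compute the discrete Fourier transform on $P$ of the array $c_j\prod_a(j_a/b_a)^{k_a}$. This takes time $\Ot(s)$ for any side lengths \cite{Blu}. Each $\theta$ needs only the entry $(u_a)$ of each transform, and keeps its own running sum. A translate thus costs $\Ot(s)$ time and space, and the space is reused. Fixed-point arithmetic with $poly(L)$ bits, followed by rounding to $O(L)$ bits, adds an error of at most $2^{-p-1}$. The transforms do not involve the points $\theta$, which gives the last assertion.

It remains to compute the weights. Expanding $\ell^{-p}(1-z^\ell)^p(1-z)^{-p}$ gives, for $0\le j<p\ell$,
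\[
g_0(j)=\frac1\ell\sum_{0\le a\le j/\ell}(-1)^a\binom pa\prod_{k=1}^{p-1}\frac{j-a\ell+k}{k\ell}.
\]
The $k$-th factor is at most $2p/k$, so every subproduct is at most $e^{2p}$. Since $p=O(L)$, the formula yields $g_0(j)$ to any accuracy $2^{-O(L)}$ in time $poly(L)$ and space $O(L)$. Values of $e(\cdot)$ are obtained within the same bounds from the exponential series. For $s=1$ we add the terms of (\ref{eq:Z}) one by one, which needs only $O(L)$ bits.
\qquad\end{proof}

The last assertion of the lemma makes recomputation safe. A quantity derived from $\tilde Z$ comes out the same, bit for bit, every time it is computed.

\subsection{Estimate Fourier Coefficients}

\begin{algorithm}\label{alg:est}{\sc Estimate a Coefficient}\\
Input: a family of order $K$ and a frequency $\omega$.
\begin{enumerate}
\item For each trial $(A,t)$, compute $\tilde Z(A\omega/N,t)\,e(-\omega\cdot t/N)$ to within $2^{-p}$.
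\item Return the number $y(\omega)$ whose real and imaginary parts are the medians of the real and imaginary parts of these values.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:est}
With probability at least $1-\delta/4$, all frequencies satisfy $|y(\omega)-\hat S(\omega)|\le50\sqrt{E_*/K}$. Any $s$ of the estimates can be computed in time $\Ot(K)$ and space $\Ot(s)$, and in space $O(L)$ if $s=1$.
\end{lemma}
\begin{proof}
Fix $\omega$. By Lemma \ref{lem:iso} and Markov's inequality, a fraction at least $0.8$ of the seeds give a value within $\sqrt{1000E_*/K}+2^{-p}\le33\sqrt{E_*/K}$ of $\hat S(\omega)$. If more than half of the trials do so, each of the two medians is that accurate, and $33\sqrt2<50$. By Lemma \ref{lem:walk}, this fails for some $\omega$ with probability at most $n2^{-L}\le\delta/4$.

The costs follow from Lemma \ref{lem:batch}. A median is found without storing the $\nu$ values, by recomputing all of them to determine the rank of each.
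\qquad\end{proof}

\subsection{Group Testing}

Let $\mathbf e_a$ be the $a$-th unit vector, and put $k_1=\lceil\log N\rceil$.

\begin{algorithm}\label{alg:decode}{\sc Decode a Grid Point}\\
Input: a trial $(A,t)$ and a point $\theta\in\Theta$. For each coordinate $a$:
\begin{enumerate}
\item For $0\le k\le k_1$, let $\alpha_k\in\mathbb R/\Z$ be the argument of $\tilde Z(\theta,t+2^k\mathbf e_a)/\tilde Z(\theta,t)$, divided by $2\pi$ and computed to within $0.01$. Take $\alpha_k=0$ if either value vanishes.
\item Put $\beta_{k_1}=\alpha_{k_1}$. For $k=k_1-1,\dots,0$, let $\beta_k$ be the solution of $2\beta\equiv\beta_{k+1}\pmod 1$ nearest to $\alpha_k$.
\item Round $N\beta_0$ to an element of $\Z_N$. This is the $a$-th coordinate of the output $D(\theta)$.
\end{enumerate}
\end{algorithm}

Ties are broken by a fixed rule. For the first family of Algorithm \ref{alg:total}, write $h_1,\dots,h_\nu$ and $D_1,\dots,D_\nu$ for the maps belonging to its trials. Say that trial $i$ \emph{finds} $\omega$ if $D_i(h_i(\omega))=\omega$. The candidate set is
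\[
C=\{\omega:\ \text{some trial finds }\omega\}.
\]
Whether a trial finds $\omega$ can be decided from $\omega$ alone, by decoding one grid point. This test replaces a table of the frequencies already seen.

\begin{algorithm}\label{alg:list}{\sc List the Candidates}\\
Input: a family of order $K_1$. For $i=1,\dots,\nu$, go through $\Theta$ in batches of $s$ points:
\begin{enumerate}
\item Compute $\omega=D_i(\theta)$ for each $\theta$ in the batch. Discard it unless $h_i(\omega)=\theta$.
\item For each $i'<i$, decode the points $h_{i'}(\omega)$ as one batch, and discard the frequencies that trial $i'$ finds.
\item Report the remaining frequencies.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:list}
The set $C$ has $\Ot(B/\epsilon)$ elements, and Algorithm {\em \ref{alg:list}} reports each exactly once. It takes time $\Ot(B^2/(\epsilon^2s))$ and space $\Ot(s)$, or space $O(L)$ if $s=1$. With probability at least $1-\delta/4$, the set $C$ contains every $\omega$ with
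\begin{equation}\label{eq:sig}
|\hat S(\omega)|^2\ge\epsilon E_*/(4B).
\end{equation}
\end{lemma}
\begin{proof}
We have $|C|\le\nu|\Theta|=\Ot(K_1)$. By Lemma \ref{lem:batch}, each $D_i$ is a well-defined function of $\theta$. So $\omega$ is reported precisely when $i$ is the first trial that finds it and $\theta=h_i(\omega)$.

There are $\Ot(K_1/s)$ batches, and each makes $poly(L)$ calls to Lemma \ref{lem:batch}. The total time is $\Ot(K_1^2/s)$. When $s=1$ we compute each $\alpha_k$ at the moment it is needed and keep only the current $\beta_k$, so $O(L)$ bits suffice.

Now fix $\omega$ satisfying (\ref{eq:sig}), take a random trial, and let $\theta=h(\omega)$. Decoding uses $1+d(k_1+1)\le3L$ values of $\tilde Z$. By Lemma \ref{lem:filter}, the term of $\omega$ in each has modulus at least $|\hat S(\omega)|/2$. By Lemma \ref{lem:iso} and Markov's inequality, all the values are within $|\hat S(\omega)|/8$ of that term, except with probability
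\[
0.1+3L\cdot\frac{64\cdot100E_*}{K_1|\hat S(\omega)|^2}\le0.1+\frac{76800\,LB}{\epsilon K_1}\le0.2 .
\]
In that case, with $x=\omega_a/N$, we have $|\alpha_k-2^kx|_{\mathbb T}\le\pi^{-1}\arcsin(1/4)+0.01<1/6$ for all $k$.

We claim that $|\beta_k-2^kx|_{\mathbb T}<2^{k-k_1}/6$. This holds for $k=k_1$. If it holds for $k+1$, one of the two solutions in step 2 satisfies it for $k$. That solution is at distance less than $1/12+1/6=1/4$ from $\alpha_k$. The two solutions are $1/2$ apart, so it is the one chosen. Thus $|\beta_0-x|_{\mathbb T}<1/(6N)$, and the trial finds $\omega$. Lemma \ref{lem:walk} and a union bound over $\omega$ complete the proof.
\qquad\end{proof}

\subsection{Select the Final Modes}

For a set $X$ of frequencies, let $\tp(X)$ be the largest energy of a subset with at most $B$ elements. The factor $m^{-1/2}$ in the next lemma is what gives the optimal dependence on $\epsilon$.

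\begin{lemma}\label{lem:select}
Suppose that $|C|>B$, and that $|y_1-\hat S|\le\mu_1$ and $|y_2-\hat S|\le\mu_2\le\mu_1$ on $C$. Then the set $\Omega$ of Algorithm {\em \ref{alg:total}} satisfies
\[
\tp(C)-\tp(\Omega)\le25B\mu_1^2+12B\mu_2\sqrt{E/m}.
\]
\end{lemma}
\begin{proof}
Let $\sigma$ be the $B$-th largest value of $|\hat S|$ on $C$, so that $|\sigma-\tau|\le\mu_1$. Suppose that $\omega$ carries one of the $B$ largest coefficients of $C$ but is not in $C_1$. Then $\tau-\mu_1\le|\hat S(\omega)|<\tau/2+\mu_1$. This forces $\tau<4\mu_1$ and $|\hat S(\omega)|<3\mu_1$. Hence
\begin{equation}\label{eq:loss1}
\tp(C)-\tp(C_1)\le9B\mu_1^2 .
\end{equation}

Let $H_1$ carry the $B$ largest coefficients of $C_1$, and let $k=|H_1\setminus\Omega|=|\Omega\setminus H_1|$. We may assume $k\ge1$. Let $b$ be the least value of $|\hat S|$ on $\Omega\setminus H_1$. By the choice of $\Omega$, we have $|\hat S|\le b+2\mu_2$ on $H_1\setminus\Omega$. Therefore
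\begin{equation}\label{eq:loss2}
\tp(C_1)-\tp(\Omega)\le k\left((b+2\mu_2)^2-b^2\right)\le4kb\mu_2+4B\mu_1^2 .
\end{equation}

The $j$-th largest coefficient in $C_1$ is no larger than the $j$-th largest overall. So the energy of $C_1\setminus H_1$ is at most $E$, and in particular $kb^2\le E$. If $m\le2B$, this gives
\[
kb\le\sqrt{BE}\le B\sqrt{2E/m}.
\]
If $m>2B$, let $a$ be the least value of $|\hat S|$ on $C_1$. Then $(m-B)a^2\le E$ and $a\ge\tau/2-\mu_1$, so
\[
b\le\sigma\le\tau+\mu_1\le2a+3\mu_1\le2\sqrt{2E/m}+3\mu_1 .
\]
In both cases $kb\le3B(\sqrt{E/m}+\mu_1)$. Substitute this in (\ref{eq:loss2}) and add (\ref{eq:loss1}).
\qquad\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} in Fixed Dimension}\label{sec:proof}

\emph{Accuracy.} The third family is drawn after $K_2$ is known. So with probability at least $1-3\delta/4$, the conclusion of Lemma \ref{lem:list} holds, and that of Lemma \ref{lem:est} holds for both $y_1$ and $y_2$. Assume this, and put $\mu_i=50\sqrt{E_*/K_i}$. By (\ref{eq:sig}),
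\[
\tp(C)\ge\|S\|^2-E-\epsilon E_*/4 .
\]
If $|C|>B$, Lemma \ref{lem:select} gives
\[
\|S-R\|^2\le\|S\|^2-\tp(\Omega)+B\mu_2^2\le E+\frac{\epsilon E_*}4+26B\mu_1^2+12B\mu_2\sqrt{E/m}.
\]
If $|C|\le B$, the same final bound holds without its last term. Since $L\ge2$, the choices of $K_1$ and $K_2$ give
\[
26B\mu_1^2\le\frac{26\,\epsilon E_*}{400L}\le0.04\,\epsilon E_*,\qquad
12B\mu_2\sqrt{E/m}\le\frac{600BE_*}{\sqrt{K_2m}}\le0.2\,\epsilon E_* .
\]
Thus $\|S-R\|^2\le E+\epsilon(E+M^{-2})/2$, which implies (\ref{eq:goal}).

\emph{Time.} A \emph{pass} runs Algorithm \ref{alg:list} and collects its reports in a buffer of size $s$. Whenever the buffer fills, we compute $y_1$ on it and empty it. Once $\tau$ and the third family are known, the elements of $C_1$ move on to a second buffer, on which $y_2$ is computed in the same way. Both buffers are also processed at the end of the pass. When the second buffer is in use we have $s\le B\le m\le|C|=\Ot(B/\epsilon)$. A pass therefore takes time
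\[
\Ot\left(\frac{K_1^2}s+\frac{mK_2}s\right)=\Ot\left(\frac{B^2}{\epsilon^2s}\right).
\]
One pass counts $C$, or counts the candidates whose estimate is at least a given threshold. The values $|y_1(\omega)|^2$ are fixed-point numbers of $O(L)$ bits, so binary search finds $\tau^2$ in $O(L)$ passes. Another pass finds $m$. The keys $(|y_2(\omega)|^2,\omega)$, ordered lexicographically, are distinct and have $O(L)$ bits. So $O(L)$ more passes find the $B$-th largest key on $C_1$, and a last pass prints $\Omega$. All passes read from the same $\Ot(K_1+K_2)=\Ot(B/\epsilon^2)$ positions.

\emph{Space.} Between passes we keep the random bits of three families, two thresholds, and a constant number of counters. This is $O(L)$ bits. During a pass, procedures are nested to constant depth. The total space is thus at most $s\Lambda$ for some $\Lambda=poly(L)$, and at most $C_0L$ when $s=1$. Given $W\ge C_0L$, take $s=\max(1,\min(B,\lfloor W/\Lambda\rfloor))$. The space is then at most $W$, and $B/s\le2\Lambda\lceil B/W\rceil$. This gives the stated time. \qquad$\Box$

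\subsection{Extension to Signals of Unbounded Dimension}\label{sec:high}

The product filter above loses a factor $L^{O(d)}$. For prime $N$ we avoid the loss by using exact subgroup averages in all filter directions but one.

Given $K$, let $r$ be the least integer with $N^r\ge10K$, and put $\ell=\lceil10K/N^{r-1}\rceil\le N$. Keep $p$, and define $g_0$ from this $\ell$. A trial now consists of a nearly uniform $r\times d$ Toeplitz matrix $A$ over $\Z_N$ and an independent, nearly uniform $t$. Put
\[
J=[0,N)^{r-1}\times[0,p\ell),\qquad g(j)=N^{-(r-1)}g_0(j_r).
\]
The grid $\Theta\subset(\mathbb R/\Z)^r$ has spacing $1/N$ in the first $r-1$ coordinates and $1/(8p\ell)$ in the last. A collision now means that the first $r-1$ coordinates of $A(\omega'-\omega)/N$ vanish modulo $1$ and that the last satisfies $|x|_{\mathbb T}<2/\ell$.

\begin{lemma}\label{lem:prime}
With these definitions, $|J|$ and $|\Theta|$ are $O(KL)$, seeds have $O(L)$ bits, and Lemmas {\em \ref{lem:filter}} and {\em \ref{lem:batch}} hold with absolute constants.
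\end{lemma}
\begin{proof}
The sizes follow from $\ell N^{r-1}\le20K$. There are $N^{r+d-1}\le10Kn$ Toeplitz matrices, which bounds the seed length.

The points $h(\omega)$ and $A\omega/N$ agree in the first $r-1$ coordinates, and differ by at most $1/(16p\ell)$ in the last. This gives part 1 of Lemma \ref{lem:filter}. The response of the uniform average on $[0,N)$ vanishes at the multiples of $1/N$ that are not integers. Together with (\ref{eq:decay}), this gives part 2.

For $\Delta\ne0$, the linear map $A\mapsto A\Delta$ from Toeplitz matrices to $\Z_N^r$ is onto. Indeed, let $\Delta_a$ be the first nonzero coordinate. Each successive row of $A\Delta$ contains $\Delta_a$ times an entry of $A$ that did not occur in the earlier rows. So $A\Delta$ is uniform when $A$ is. For nearly uniform $A$, the probability of a collision is at most
\[
2N^{-r}(4N/\ell+1)\le\frac{10}{\ell N^{r-1}}\le\frac1K .
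\]
Part 3 follows, with $\mathcal G$ the sure event.

In the proof of Lemma \ref{lem:batch}, a whole side of length $N$ among the first $r-1$ has $z_a=0$, and a side of length $1$ has $j_a=0$. At most one coordinate therefore needs the Taylor expansion, and each translate needs $O(L)$ transforms. Finally, $r=O(L)$, and the points of $J$, $\Theta$ and $\Z_N^d$ have $O(L)$ bits.
\qquad\end{proof}

The other arguments use the trials only through these properties. They depend on the dimension only through $1+d(k_1+1)\le3L$, which holds for all $d$. This completes the proof of Theorem \ref{thm:upper}.

\section{Optimality of the Tradeoff}\label{sec:lower}

We follow the block method of Borodin and Cook \cite{BC}. The computation is cut into short blocks, and each block is shown to make little progress, whatever state it starts from. The hard signals have many nearly tied coefficients in white noise, in the spirit of \cite{PW}.

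A block may sample adaptively, and may report only the coefficients about which it happened to learn most. We need a bound on its progress that is strong enough to survive a sum over $2^W$ starting states. We obtain it from a Gaussian identity and Maurey's random sparsification \cite{Pisier}.

\subsection{Estimate the Progress of a Block}

Let $x$ be a standard Gaussian vector in $\mathbb R^B$. Let the $\xi(t)$ be circular complex Gaussians with $\Ex|\xi(t)|^2=1/n$, independent of each other and of $x$. Consider
\begin{equation}\label{eq:hard}
S=S_0+\xi,\qquad S_0=f+\frac{\gamma}{\sqrt B}\sum_{i=1}^Bx_i\psi_i ,
\end{equation}
where $\gamma>0$ and $f,\psi_1,\dots,\psi_B$ are fixed signals with $|\psi_i(t)|\le2/\sqrt n$. We write $\|v\|_0$ for the number of nonzero entries of a vector $v$.

\begin{lemma}\label{lem:block}
Let $0<\eta\le1/2$ and $\kappa=1/(64\ln(1/\eta))$. Suppose that a deterministic adaptive procedure takes at most $q\le\kappa B/(8\gamma^2)$ samples of $S$ and returns $v\in\{-1,0,1\}^B$. Then
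\[
\Ex\exp\left(\frac{\langle v,x\rangle}8-\frac{\|v\|_0}{32}\right)\le e^{2\eta B}.
\]
\end{lemma}
\begin{proof}
We may assume that no position is sampled twice. After subtracting $f$ and multiplying by $\sqrt{2n}$, a sample consists of two real observations $\langle a,x\rangle+z$ and $\langle a',x\rangle+z'$. Here $z$ and $z'$ are fresh standard Gaussians, and $a_i^2+a_i'^2\le8\gamma^2/B$.

Let $Y$ be the list of all observations, and let $\Gamma=\sum(aa^T+a'a'^T)$, summed over the samples. The joint density of $x$ and $Y$ is the density of $x$ times the Gaussian densities of the successive noises. This remains true for adaptive sampling, because each position is determined by the earlier observations. Given $Y$, the vector $x$ is therefore Gaussian with covariance $(I+\Gamma)^{-1}$. Call its conditional mean $\bar x$, and put $Q=I-(I+\Gamma)^{-1}$. Then $0\preceq Q\preceq\Gamma$, so
\[
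Q_{ii}\le8\gamma^2q/B\le\kappa .
\]

For $u\in\mathbb R^B$ define $\Phi(u)=\langle u,\bar x\rangle-\frac12u^TQu$. The Gaussian moment generating function gives
\begin{equation}\label{eq:mgf}
\Ex\left[e^{\langle u,x\rangle}\mid Y\right]=\exp\left(\Phi(u)+\tfrac12\|u\|^2\right).
\end{equation}
For fixed $u$, taking expectations shows that $\Ex e^{\Phi(u)}=1$. Put $\lambda=1/8$ and
\[
\Xi=\sum_{u\in\{0,\pm\lambda/\kappa\}^B}\eta^{\|u\|_0}e^{\Phi(u)}.
\]
Then $\Ex\,\Xi=(1+2\eta)^B\le e^{2\eta B}$.

Now fix $Y$, and with it $v$, $\bar x$ and $Q$. Form a random vector $u$ by keeping each coordinate of $(\lambda/\kappa)v$ independently with probability $\kappa$, and setting the others to zero. Its mean is $\lambda v$, the mean of $\|u\|_0$ is $\kappa\|v\|_0$, and
\[
\Ex_u\,u^TQu\le\lambda^2v^TQv+\frac{\lambda^2}{\kappa}\sum_iv_i^2Q_{ii}\le\lambda^2v^TQv+\lambda^2\|v\|_0 .
\]
Every value of $u$ occurs in the sum $\Xi$, and $\kappa\ln(1/\eta)=\lambda^2$. Hence
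\[
\ln\Xi\ge\Ex_u\left[\Phi(u)-\|u\|_0\ln(1/\eta)\right]\ge\Phi(\lambda v)-\tfrac32\lambda^2\|v\|_0 .
\]
Since $v$ is determined by $Y$, we may use (\ref{eq:mgf}) with $u=\lambda v$. This gives
\[
\Ex\left[\exp\left(\lambda\langle v,x\rangle-2\lambda^2\|v\|_0\right)\mid Y\right]\le\Xi .
\]
Taking expectations proves the lemma.
\qquad\end{proof}

\subsection{The Hard Signals}

Assume the hypotheses of Theorem \ref{thm:lower}. We choose the data in (\ref{eq:hard}), and assign to each printed pair a \emph{vote}, which is zero or a signed unit vector in $\mathbb R^B$.

\begin{enumerate}
\item If $\epsilon\le1/600$, let $\gamma=72\epsilon\le1/8$. Choose $2B$ distinct frequencies $\omega_i^{\pm}$, and let $\hat S_0(\omega_i^\pm)=(1\pm\gamma x_i)/\sqrt B$. A pair with frequency $\omega_i^\pm$ has the vote $\pm\mathbf e_i$.
\item If $\epsilon>1/600$, let $\gamma=32$. Choose $B$ distinct frequencies $\omega_i$, and let $\hat S_0(\omega_i)=\gamma x_i/\sqrt B$. A pair $(\omega_i,y)$ has the vote $\operatorname{sign}(\operatorname{Re}y)\,\mathbf e_i$.
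\end{enumerate}

All other coefficients of $S_0$, and all other votes, are zero. In both cases $S_0$ has the form (\ref{eq:hard}), and $\gamma\le19200\,\epsilon$. Call the signal \emph{typical} if
\[
\|x\|^2\le2B,\qquad\|x\|_1\ge\tfrac34B,\qquad\|\xi\|^2\le2,\qquad\max_\omega|\hat\xi(\omega)|^2\le\epsilon^2/B .
\]

\begin{lemma}\label{lem:votes}
If $B_0$ is large enough, the signal is typical with probability at least $0.9$. A typical signal has $\|S\|\le50$, and the sum $v$ of the votes of any near-optimal representation of it with at most $B$ terms satisfies $\langle v,x\rangle\ge B/2$.
\end{lemma}
\begin{proof}
Since $\Ex|x_i|=\sqrt{2/\pi}>3/4$, Chebyshev's inequality shows that the first three conditions fail with probability $O(1/B)$. The vector $\hat\xi$ has the same law as $\xi$. So the last condition fails with probability at most $n\exp(-n\epsilon^2/B)\le1/n$.

In the first case, $\|S_0\|^2=2+2\gamma^2\|x\|^2/B$. Thus $\|S_0\|\le3/2$, $\|S\|\le3$ and $E\le9$. Let $\Omega$ be the set of printed frequencies. Let $H$ contain $\omega_i^+$ when $x_i\ge0$ and $\omega_i^-$ otherwise. By (\ref{eq:goal}),
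\[
\|\hat S|_H\|^2-\|\hat S|_\Omega\|^2\le\|S-R\|^2-E\le9\epsilon .
\]
On any set of at most $B$ frequencies, $\hat\xi$ has norm at most $\epsilon$. Replacing $S$ by $S_0$ therefore changes each of the two energies by at most $3\epsilon+\epsilon^2\le4\epsilon$. Moreover,
\[
\|\hat S_0|_H\|^2=1+\frac{2\gamma\|x\|_1+\gamma^2\|x\|^2}{B},\qquad
\|\hat S_0|_\Omega\|^2\le1+\frac{2\gamma\langle v,x\rangle+2\gamma^2\|x\|^2}{B}.
\]
It follows that $2\gamma(\|x\|_1-\langle v,x\rangle)/B\le17\epsilon+2\gamma^2$. Hence $\|x\|_1-\langle v,x\rangle\le B/4$, as required.

In the second case, $\|S\|\le33\sqrt2<50$ and $E\le\|\xi\|^2\le2$. So $\|S-R\|\le2$ and $\|S_0-R\|\le4$. Each index with $v_i\ne\operatorname{sign}x_i$ contributes at least $\gamma^2x_i^2/B$ to $\|S_0-R\|^2$. Over these indices $\sum x_i^2\le B/64$, and so $\sum|x_i|\le B/8$. Again $\langle v,x\rangle\ge\|x\|_1-B/4\ge B/2$.
\qquad\end{proof}

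\subsection{Proof of Theorem \ref{thm:lower}}

Run the algorithm on the random signal above, stopping it after $T$ samples. With probability at least $0.9\cdot2/3>1/2$, the signal is typical and the output is correct. Fix the random string so that this event still has probability at least $1/2$. The algorithm is now deterministic.

Put
\[
w=\min(W,B/400),\qquad\eta=\frac w{2B},\qquad q=\left\lfloor\frac{B}{512\,\gamma^2\ln(2B/w)}\right\rfloor .
\]
For $B_0$ large, $w\ge1$ and $q\ge1$. Divide the computation into $b=\max(1,\lceil T/q\rceil)$ blocks of at most $q$ samples. Let $v_j\in\{-1,0,1\}^B$ be the sum of the votes printed in block $j$, ignoring repetitions of a frequency within the block. Define
\[
X_j=\frac{\langle v_j,x\rangle}8-\frac{\|v_j\|_0}{32}.
\]
A correct output has at most $B$ pairs, with distinct frequencies. For such an output $\sum_jv_j=v$ and $\sum_j\|v_j\|_0\le B$. By Lemma \ref{lem:votes}, we have $\sum_jX_j\ge B/16-B/32$ with probability at least $1/2$. Therefore
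\begin{equation}\label{eq:need}
\sum_{j=1}^b\Ex\max(X_j,0)\ge B/64 .
\end{equation}

The state at the start of block $j$ depends on the signal. However, running block $j$ from any one \emph{fixed} state is a procedure to which Lemma \ref{lem:block} applies. The variable $e^{X_j}$ is at most the sum of the corresponding variables over all states. So $\Ex e^{X_j}\le2^We^w$. The first block has only one starting state, so $\Ex e^{X_1}\le e^w$. If $w=W$ or $j=1$, Jensen's inequality now gives
\begin{equation}\label{eq:have}
\Ex\max(X_j,0)\le\ln\left(1+\Ex e^{X_j}\right)\le\ln(1+e^{2w})\le3w .
\end{equation}

If $w=W$, then (\ref{eq:need}) and (\ref{eq:have}) give $b\ge B/(192w)$. If $w=B/400$, they rule out $b=1$, since $3/400<1/64$. In both cases $b\ge B/(200w)\ge2$. Hence, for an absolute constant $c'>0$,
\[
T>(b-1)q\ge\frac{Bq}{400w}\ge\frac{c'B^2}{\gamma^2\,w\ln(2B/w)} .
\]
Finally, $\gamma\le19200\,\epsilon$, and $B/w=\max(B/W,400)$ is within a constant factor of $\lceil B/W\rceil$. The theorem follows. \qquad$\Box$

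\section{Conclusion}

A near-optimal $B$-term Fourier representation of an arbitrary signal can be produced with a constant number of words of working memory, in time $\Ot(B^2/\epsilon^2)$. More memory reduces the time in proportion, until about $B$ bits are available. In the sublinear regime no algorithm does better, apart from logarithmic factors.

Three questions remain. We have not optimized the powers of $L$ or the constants, and we make no claim about practical speed. The factor $\epsilon^{-2}$ in Theorem \ref{thm:lower} relies on the output having at most $B$ terms, and the tradeoff may differ if $2B$ terms are allowed. Lastly, the lower bound holds on every grid, but for composite $N$ our upper bound loses a factor $L^{O(d)}$, which we do not know how to remove.

\end{document}
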